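# The Price of Removing the Residual Error of Asymmetric Actor-Critic Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric actor-critic algorithms use the state of a partially observable environment during training. Their known finite-time bound is free of aliasing in the critic, but it keeps a residual error in the actor, even when the policy is tabular and the critic is exact. We determine the computation needed to remove this residual. If the asymmetric Q-functions are linear with weights of norm at most $B$, an $\varepsilon$-optimal agent-state policy with action space $\mathcal A$ can be learned in time $|\mathcal A|^{O(B^2/\varepsilon^2)}$ times a polynomial. No assumption on aliasing, observability or coverage is needed. Under the gap exponential time hypothesis, time $|\mathcal A|^{\Omega(B^2/\varepsilon^2)}$ is necessary, even with a known model, and already when $\varepsilon$ is a fixed fraction of the residual.

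## 1. Introduction

Many reinforcement learning agents see only part of the state of their environment. They usually act on an agent state, which is a summary of the history such as a window of recent observations. When training takes place in a simulator, the learner can be given the hidden state even though the final policy will not see it. Asymmetric actor-critic algorithms give it to the critic (Pinto et al., 2018; Baisero & Amato, 2022; Ebi et al., 2026).

Lambrechts, Ernst and Mahajan (2025) explained one benefit of this design. Building on Cayci et al. (2024), they bounded the suboptimality of a natural actor-critic algorithm whose asymmetric critic is linear with norm at most $B$. The aliasing terms of the symmetric bound are absent from theirs. They also pointed out that a residual $\varepsilon_{\rm grad}$ remains, even for tabular policies, because the actor fits an advantage that depends on the hidden state with a function that does not. Neither more samples nor a better critic reduce it. This leaves open whether an accurate linear critic suffices to find the best agent-state policy, and at what cost.

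We show that it does, and that the cost is $|\mathcal A|^{\Theta(B^2/\varepsilon^2)}$ up to polynomial factors. The lower bound assumes the gap exponential time hypothesis (Gap-ETH). For the upper bound, take one trajectory of $O(B^2/\varepsilon^2)$ steps of any agent-state policy, and restart a natural policy gradient method one step after the points of that trajectory. We prove that the method then competes with that policy, however many agent states the trajectory missed. Such a trajectory is short enough to be guessed with random actions. We also give an example in which random initializations of the policy almost never succeed, and evidence that symmetric learners cannot have a comparable guarantee.

Without structure, optimizing or approximating memoryless policies is NP-hard (Littman, 1994; Lusena et al., 2001; Vlassis et al., 2012; Bose et al., 2024). Restricted policy classes also have suboptimal local optima (Bhandari & Russo, 2024), which DeWeese and Qu (2026) address with multi-step gradients. Cai et al. (2024) obtain a quasi-polynomial asymmetric algorithm when observations are sufficiently informative about the state. To our knowledge, no approximation scheme for agent-state policies was known under an assumption on the critic alone.

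Our method draws on several earlier ideas. Kakade and Langford (2002) and Bagnell et al. (2003) showed the value of restarting from the visitation distribution of a good policy, the latter also under partial observability. Resets to demonstrations were used by Salimans and Chen (2018) and analyzed by Swamy et al. (2023). Moulin et al. (2025) bound the size of a demonstration through linear Q-functions, but their policy is a softmax in the critic's features, so it would need the state at execution time. Guessing a small sample of an optimal solution is the exhaustive sampling technique of Arora et al. (1999); see also Aaronson et al. (2014) and Barman (2015). What we add is a performance difference identity along a single trajectory. It holds for all policies at once and costs no additional factor of the horizon, which makes the exponent tight.

Section 2 gives the setting and Section 3 the algorithms. Section 4 states the upper and lower bounds, and Section 5 concludes. The examples and proofs are in the appendices.

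## 2. Background

We define the decision process in Section 2.1, the assumptions on the critic in Section 2.2, and the residual in Section 2.3.

### 2.1 Partially Observable Markov Decision Process

Consider a finite partially observable Markov decision process (POMDP) with states $\mathcal S$, at least two actions, possibly random rewards in $[0,1]$, and discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. A finite agent state $z\in\mathcal Z$ is updated from each action and observation by a fixed kernel.

The pair $x=(s,z)$ is the state of a Markov decision process. Writing $y=(x,a)$, we denote its initial distribution by $P_0$, its transition kernel by $P(x'|y)$, and its mean reward by $r(y)$. We discard unreachable $x$ and let $\mathcal Y$ be the set of remaining $y$.

Let $\Pi$ be the set of all stochastic agent-state policies $\pi(a|z)$. The normalized return is
$$\bar J(\pi)=(1-\gamma)\,\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^tR_t\Big].$$
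We fix a maximizer $\pi^*\in\Pi$ and call $\pi$ $\varepsilon$-optimal if $\bar J(\pi)\ge\bar J(\pi^*)-\varepsilon$.

The restart kernel is
$$K(\cdot|y)=\gamma P(\cdot|y)+(1-\gamma)P_0 .$$
A *path of length $k$* of $\pi$ is a sequence $Y_0,\dots,Y_{k-1}$ with $Y_j=(X_j,A_j)$, where $X_0\sim P_0$, $A_j\sim\pi(\cdot|Z_j)$ and $X_{j+1}\sim K(\cdot|Y_j)$. The discounted visitation distribution $d^\pi$ on $\mathcal Y$ is invariant for this chain. It can be sampled by stopping an episode at a geometric time. We write $\mu$ for the visitation distribution of the uniform policy, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

Every learner can start a new episode at any time, and sees the observations, agent states and rewards. A *symmetric* learner has nothing more. We consider three forms of privileged access.

- With *feature access*, the learner also sees the critic's features $\phi(y)$.
- With *state access*, it sees $x$.
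- With *checkpoint access*, it can save a visited $x$ and later resume from it.

The running times of our algorithms count environment steps and arithmetic operations.

### 2.2 Asymmetric Q-function

Let $\mathcal Q^\pi(x,a)\in[0,H]$ be the expected discounted return from $(x,a)$ under $\pi$. For any function $f$ on $\mathcal Y$, write $f(x,\pi)=\sum_a\pi(a|z)f(x,a)$. The value is $\mathcal V^\pi(x)=\mathcal Q^\pi(x,\pi)$ and the advantage is $\mathcal A^\pi=\mathcal Q^\pi-\mathcal V^\pi$. The features $\phi:\mathcal Y\to\mathbb R^{d_\phi}$ satisfy $\|\phi(y)\|_2\le1$.

**Assumption 1.** For every $\pi\in\Pi$, there is a vector $\beta^\pi$ with $\|\beta^\pi\|_2\le B$ and $\max_y|\mathcal Q^\pi(y)-\langle\beta^\pi,\phi(y)\rangle|\le\varepsilon_{\rm app}$.

For $\varepsilon_{\rm app}=0$, this says exactly that the approximation term of Lambrechts et al. (2025) vanishes for all tabular softmax policies. Indeed, these policies visit all of $\mathcal Y$ and are dense in $\Pi$.

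With feature access we use a variant. Let
$$\mathcal Q^{\pi',\pi}(y)=r(y)+\gamma\sum_{x'}P(x'|y)\,\mathcal Q^\pi(x',\pi')$$
be the return when $\pi'$ selects the next action and $\pi$ all later ones. In particular, $\mathcal Q^{\pi,\pi}=\mathcal Q^\pi$.

**Assumption 2.** We have $d^{\pi^*}\le C\mu$. For all $\pi,\pi'\in\Pi$, there is a vector $\beta$ with $\|\beta\|_2\le B$ and $\|\mathcal Q^{\pi',\pi}-\langle\beta,\phi\rangle\|_\mu\le\varepsilon_{\rm app}$.

This variant asks more functions to be linear, but measures their error only on average.

### 2.3 Residual Error

In the asymmetric case, Theorem 5 of Lambrechts et al. (2025) has the form
$$\min_{t<T}\mathbb E[\bar J(\pi^*)-\bar J(\pi_t)]\le\varepsilon_{\rm nac}+\bar C_\infty\big(\varepsilon_{\rm actor}+2\varepsilon_{\rm grad}+2\sqrt6\,\varepsilon_{\rm critic}\big),\tag{1}$$
where $\bar C_\infty$ is a concentrability coefficient for the iterates. When the Q-functions are exactly linear, $\varepsilon_{\rm nac}$, $\varepsilon_{\rm actor}$ and $\varepsilon_{\rm critic}$ vanish as the iteration counts and the bootstrap length grow. For a tabular policy, the remaining term is $\varepsilon_{\rm grad}=\sup_t\varepsilon_{\rm grad}(\pi_t)$, where
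$$\varepsilon_{\rm grad}(\pi)^2=\min_{g:\mathcal Z\times\mathcal A\to\mathbb R}\mathbb E_{d^\pi}\big[(\mathcal A^\pi(S,Z,A)-g(Z,A))^2\big].$$

## 3. Anchored Natural Policy Gradient Algorithms

Section 3.1 presents an actor that draws its training states from a fixed distribution $\nu$. Sections 3.2 and 3.3 give two random constructions of $\nu$, and Section 3.4 combines these parts.

### 3.1 Actor

The policy is $\pi_t(a|z)\propto\exp\theta_t(z,a)$. Its asymmetric Q-function is evaluated by rollouts, which corresponds to an infinite bootstrap length.

**Algorithm 1: Actor with restart distribution $\nu$**

1. Set $\theta_0=0$ and $\eta=\sqrt{|\mathcal Z|\log|\mathcal A|/(TH^2|\mathcal A|)}$.
2. For $t=0,\dots,T-1$:
   - Draw $X=(S,Z)\sim\nu$ and $A\sim\pi_t(\cdot|Z)$.
   - Independently draw $N\ge1$ with $\Pr(N>i)=\gamma^i$.
   - Collect $N$ rewards from $(X,A)$ under $\pi_t$, and set $L=\sum_{i<N}(1-R_i)$.
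   - Set $\ell_t(z,a)=L\,\mathbf 1\{z=Z,a=A\}/\pi_t(a|z)$ and $\theta_{t+1}=\theta_t-\eta\ell_t$.
3. Return a uniformly chosen policy $\hat\pi$ among $\pi_0,\dots,\pi_{T-1}$.

This is the update of Auer et al. (2002) at each agent state. In expectation it is the tabular natural gradient step, with states weighted by $\nu$ instead of $d^{\pi_t}$ and with a step size proportional to $\nu(z)$.

### 3.2 Anchored Restart Distribution

Given a path $\tau=(Y_0,\dots,Y_{k-1})$, whose points we call anchors, define
$$\nu_\tau=\frac1k\sum_{j<k}K(\cdot|Y_j).\tag{2}$$
To sample from it, resume from a random anchor and draw a fresh transition. The fresh transition matters: the anchors contain at most $k$ agent states, whereas their possible successors may contain all of them.

### 3.3 Reweighted Restart Distribution

With feature access, draw $k$ independent anchors from $\mu$ and keep only their mean feature $\hat\phi$. Let $M=\lceil16Ck\rceil$. One sample of $\nu_{\hat\phi}$ is defined as follows.

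1. Draw $Y'_1,\dots,Y'_M$ independently from $\mu$.
2. Among probability vectors $w$ with all $w_i\le2C/M$, minimize $\|\sum_iw_i\phi(Y_i')-\hat\phi\|_2$ to within $1/\sqrt k$.
3. Draw $I\sim w$ and output $X\sim K(\cdot|Y'_I)$.

Step 2 is kernel mean matching (Huang et al., 2006), and $O(k)$ Frank–Wolfe iterations solve it. No checkpoint is needed. The learner continues each of the $M$ episodes through the transition and the rollout of Algorithm 1, and then keeps only episode $I$. Since $I$ is chosen without looking at the continuations, the retained continuation has the required law.

### 3.4 Complete Algorithm

**Algorithm 2: Random anchors**

1. Repeat $N_{\rm run}$ times, independently:
   - *Anchored version:* draw a path $\tau$ of length $k$ of the uniform policy and set $\nu=\nu_\tau$.
   - *Reweighted version:* draw $\hat\phi$ and set $\nu=\nu_{\hat\phi}$.
   - Obtain $\hat\pi$ from Algorithm 1.
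   - Estimate $\bar J(\hat\pi)$ by the mean reward at $N_{\rm eval}$ independent samples of $d^{\hat\pi}$.
2. Return the policy with the largest estimate.

## 4. Finite-Time Analysis

Section 4.1 treats a single run and Section 4.2 the complete algorithm. Section 4.3 gives the matching lower bound, and Section 4.4 discusses the roles of the anchors and of privileged access.

### 4.1 Finite-Time Bound for a Single Path

**Theorem 1** (One path suffices). *Suppose that Assumption 1 holds, and let $\tau$ be a path of length $k$ of any $\pi^\circ\in\Pi$. The output of Algorithm 1 with $\nu=\nu_\tau$ satisfies*
$$\mathbb E[\bar J(\pi^\circ)-\bar J(\hat\pi)]\le\varepsilon_{\rm npg}+\varepsilon_{\rm anchor}+4\varepsilon_{\rm app},$$
*where*
$$\varepsilon_{\rm npg}=2H\sqrt{\frac{|\mathcal Z||\mathcal A|\log|\mathcal A|}{T}},\qquad\varepsilon_{\rm anchor}=\frac{4B}{\sqrt k}.$$

The proof is in Appendix B. The term $\varepsilon_{\rm npg}$ is the optimization error of the actor. The term $\varepsilon_{\rm anchor}$ replaces $2\bar C_\infty\varepsilon_{\rm grad}$ in (1). It decreases with the length of the path and does not depend on $|\mathcal S|$, $|\mathcal Z|$ or $d_\phi$. Note that $k$ counts steps, not episodes.

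### 4.2 Upper Bound on the Running Time

**Theorem 2** (Removing the residual). *Let $\varepsilon,\delta\in(0,1)$. Run Algorithm 2 with*
$$k=\Big\lceil\Big(\frac{96B}{\varepsilon}\Big)^2\Big\rceil,\qquad T=\Big\lceil\frac{256H^2|\mathcal Z||\mathcal A|\log|\mathcal A|}{\varepsilon^2}\Big\rceil,$$
$$N_{\rm run}=\Big\lceil3\Lambda^k\log\frac2\delta\Big\rceil,\qquad N_{\rm eval}=\Big\lceil\frac8{\varepsilon^2}\log\frac{4N_{\rm run}}\delta\Big\rceil.$$

*(a) Under Assumption 1, the anchored version with $\Lambda=|\mathcal A|$ returns an $(\varepsilon+8\varepsilon_{\rm app})$-optimal policy with probability at least $1-\delta$. With checkpoint access, its expected running time is*
$$|\mathcal A|^{O(B^2/\varepsilon^2)}\cdot|\mathcal Z|\cdot{\rm poly}\big(|\mathcal A|,H,B,1/\varepsilon,\log(2/\delta)\big).$$
*With state access only, the same holds with an additional factor $|\mathcal S||\mathcal Z|$.*

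*(b) Under Assumption 2, the reweighted version with $\Lambda=C$ returns an $(\varepsilon+10\sqrt C\varepsilon_{\rm app})$-optimal policy with probability at least $1-\delta$. With feature access, its expected running time is*
$$C^{O(B^2/\varepsilon^2)}\cdot|\mathcal Z|\cdot{\rm poly}\big(C,d_\phi,|\mathcal A|,H,B,1/\varepsilon,\log(2/\delta)\big).$$

The proof is in Appendix C. Neither version is given a demonstration. Part (a) needs no concentrability and no knowledge of the features. Part (b) needs concentrability only for the uniform policy. In both parts, the horizon enters the exponent only through $B$, which is typically at least of order $H$.

### 4.3 Lower Bound on the Running Time

We use the randomized form of Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017). It states that there are constants $c_0,\delta_0,\Delta>0$ for which no bounded-error algorithm solves the following problem in time $O(2^{c_0n})$. Given a 3-CNF formula with $n$ variables and at most $\Delta n$ clauses, decide whether it is satisfiable or every assignment violates at least a fraction $\delta_0$ of its clauses.

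**Theorem 3** (The exponent is optimal). *Assume Gap-ETH. There are universal constants $c,c'>0$ with the following property. Fix any $|\mathcal A|\ge2$, any rational $\gamma\in[1/2,1)$ and any rational $B>0$. No randomized algorithm that receives $\varepsilon$, the model and the features returns an $\varepsilon$-optimal policy with probability $2/3$ in expected time*
$$|\mathcal A|^{cB^2/\varepsilon^2}\cdot{\rm poly}(\text{input length},1/\varepsilon).$$
*This remains true on inputs that satisfy Assumptions 1 and 2 with $\varepsilon_{\rm app}=0$ and $C=|\mathcal A|^2$, and for which*
$$\varepsilon\ge c'\sup_{\pi\in\Pi}\varepsilon_{\rm grad}(\pi).\tag{3}$$
*The same holds if a rational $\varepsilon\in(0,c']$ is fixed and $B$ is part of the input.*

The proof is in Appendix D. A known model can simulate all three forms of access, and $c$ does not depend on $|\mathcal A|$ or $\gamma$. Hence both exponents of Theorem 2, $(B/\varepsilon)^2\log|\mathcal A|$ and $(B/\varepsilon)^2\log C$, are optimal up to a constant factor. By (3), the whole exponential cost is already due at a constant fraction of the residual.

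### 4.4 Discussion

The path length in Theorem 1 is also optimal for efficient algorithms. If a polynomial-time algorithm succeeded from a path of $\pi^*$ of length $k$, running it on $O(|\mathcal A|^k)$ uniform paths would succeed without one. Theorem 3 therefore rules out $k=o(B^2/\varepsilon^2)$.

Ordinary random initialization is no substitute for random anchors.

**Proposition 4** (Local ascent fails). *For every $n$, there is a family of POMDPs with $n$ agent states, two actions and $\gamma=1/2$ that satisfy Assumptions 1 and 2 with $\varepsilon_{\rm app}=0$ and $B=C=8$, and have the following properties.*

*(i) The uniform policy has zero gradient and suboptimality $1/42$.*

*(ii) For every distribution of the initial policy $\pi_0$, some member of the family satisfies the following with probability at least $1-2e^{-n/200}$. Every sequence $\pi_0,\pi_1,\dots$ that changes each action probability by at most $1/10$ per step, and keeps $\bar J(\pi_t)>\bar J(\pi_0)-1/3500$, has suboptimality at least $1/42$ throughout.*

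By (i), the asymmetric natural actor-critic algorithm with exact updates never leaves its initial policy, although $\bar C_\infty\le8$. Its error floor is therefore real. By (ii), local ascent needs $e^{\Omega(n)}$ blind initializations, while the number of runs in Theorem 2 does not depend on $n$.

Privileged access also appears necessary. In the noisy $h$-XOR problem, a sample consists of $h$ independent uniform indices in $\{1,\dots,n\}$ and a label. In the planted case, the label equals $\chi_{i_1}\cdots\chi_{i_h}$ with probability $3/4$ and its opposite otherwise, for a hidden uniform $\chi\in\{\pm1\}^n$. In the null case, it is an independent uniform sign. The *sparse parity hypothesis* states that for every $b$ there is an $h\ge3$ for which no algorithm running in time $O(n^b)$ distinguishes the two cases with advantage $1/3$. See Alekhnovich (2003) for assumptions of this kind and Feldman et al. (2018) for evidence.

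**Proposition 5** (Symmetric learners fail). *Under the sparse parity hypothesis, there is no function $g$ such that a symmetric learner finds an $\varepsilon$-optimal policy with probability $2/3$ in expected time $g(B,C,\varepsilon)\cdot{\rm poly}(|\mathcal S|,|\mathcal Z|)$. This holds with two actions, $\gamma=1/2$, and both assumptions satisfied exactly.*

Both propositions are proved in Appendix A. The second adapts a familiar use of parities for hidden Markov models (Mossel & Roch, 2005).

## 5. Conclusion

An accurate linear asymmetric critic suffices for global optimization over agent-state policies, whatever the aliasing. Under Gap-ETH, its exact price is a running time of $|\mathcal A|^{\Theta(B^2/\varepsilon^2)}$ up to polynomial factors. In particular, no polynomial-time algorithm can remove the residual in the bound of Lambrechts et al. (2025). Algorithm 2 serves to establish this complexity and is not meant to be practical. Theorem 1, however, gives a polynomial-time method whenever one short trajectory of a good agent-state policy is available in a simulator with checkpoints.

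Our actor is tabular, and a log-linear actor would add its own approximation error. We also do not know whether feature access alone allows the exponent of Theorem 2(a) under Assumption 1, with no dependence on $|\mathcal S|$.

## A. The Quiz POMDP

Fix $h\ge3$, an answer key $\chi\in\{\pm1\}^n$ and a function $F:\{\pm1\}^h\to[0,1]$. Let $\gamma=1/2$ and $\mathcal A=\{\pm1\}$. A state consists of a question $i\in\{1,\dots,n\}$ and a word $w$ of fewer than $h$ signs, initially empty. The observation and the agent state are both $i$, which is drawn uniformly at every step. Action $a$ appends $a\chi_i$ to the word. When the word reaches length $h$, the round ends: the reward is Bernoulli with mean $F(w)$ and the word is erased. All other rewards are zero.

Under $\pi$, the letters are independent with mean
$$u(\pi)=\frac1n\sum_i\chi_i\big(2\pi(1|i)-1\big).$$
Summing over rounds gives $\bar J(\pi)=\mathbb E[F(w)]/(2^h-1)$.

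Every $\mathcal Q^{\pi',\pi}$ takes values in $[0,2]$ and depends only on the word obtained after appending $a\chi_i$. One-hot features of this word therefore give weights of norm at most $2\sqrt{2^{h+1}-2}\le2^h$. Each round starts from the same distribution and contains $h$ actions, so $d^\pi\le2^h\mu$ for every $\pi$. Both assumptions thus hold exactly with $B=C=2^h$.

**Proof of Proposition 4.** Take $h=3$ and $F(w)=(3-w_1w_2+2w_1w_2w_3)/6$. Then
$$\bar J=\frac{3+f(u)}{42},\qquad f(u)=2u^3-u^2 .$$
The maximum of $f$ on $[-1,1]$ is $f(1)=1$, and $f\le0$ on $[-1,1/2]$. The uniform policy has $u=0$, and $f(0)=f'(0)=0$. This proves (i).

For a uniform $\chi$ independent of $\pi_0$, Hoeffding's inequality gives $\Pr(|u(\pi_0)|>1/10)\le2e^{-n/200}$. Some fixed $\chi$ therefore satisfies the same bound. If $|u(\pi_0)|\le1/10$, then $f(u(\pi_0))\ge-0.012$.

Each step changes $u$ by at most $1/5$, so the first iterate with $u\ge1/5$ would have $u\in[1/5,2/5]$. On this interval $f\le-0.024$. That iterate would lose at least $0.012/42=1/3500$ relative to $\pi_0$, which is excluded. Hence $u<1/5$ throughout, which proves (ii). ∎

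**Proof of Proposition 5.** Take $F(w)=(2+w_1\cdots w_h)/4$ and $\varepsilon=2^{-h}/8$. A policy wins a round with probability $(2+u^h)/4$. An $\varepsilon$-optimal policy therefore wins with probability at least $5/8$.

Use each noisy $h$-XOR sample to simulate one round. Show its indices in order, and pay $1$ if the product of the actions equals its label. In the planted case, this is exactly what a symmetric learner sees in the quiz. In the null case, every policy wins a fresh round with probability $1/2$.

Run the supposed learner for at most ten times its expected time bound, and test its output on a large constant number of fresh rounds. This distinguishes the two cases with advantage greater than $1/3$. Since $|\mathcal S||\mathcal Z|\le2^hn^2$, it takes time $O(n^b)$ for each fixed $h$, with $b$ independent of $h$. This contradicts the hypothesis. ∎

## B. Proof of the Finite-Time Bound for a Single Path

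Fix the comparator $\pi^\circ$. For a distribution $\nu$ over pairs $x$, define
$$G_\nu(\pi)=\sum_x\nu(x)\mathcal A^\pi(x,\pi^\circ),\qquad D(\nu)=\sup_{\pi\in\Pi}\big|\bar J(\pi^\circ)-\bar J(\pi)-G_\nu(\pi)\big|.$$
The supremum is needed because the iterates depend on the anchors.

**Lemma B.1** (Actor). *For every $\nu$, Algorithm 1 satisfies $\mathbb E[\bar J(\pi^\circ)-\bar J(\hat\pi)]\le\varepsilon_{\rm npg}+D(\nu)$.*

*Proof.* Let $\Phi_t=\sum_z{\rm KL}(\pi^\circ(\cdot|z)\,\|\,\pi_t(\cdot|z))$, so that $\Phi_t\ge0$ and $\Phi_0\le|\mathcal Z|\log|\mathcal A|$. The update gives
$$\Phi_{t+1}-\Phi_t=\sum_z\Big(\eta\sum_a\pi^\circ(a|z)\ell_t(z,a)+\log\sum_a\pi_t(a|z)e^{-\eta\ell_t(z,a)}\Big).$$
Since $\ell_t\ge0$, we may use $e^{-v}\le1-v+v^2/2$ for $v\ge0$. Together with $\log v\le v-1$, this yields
$$\Phi_{t+1}-\Phi_t\le\eta\sum_{z,a}(\pi^\circ-\pi_t)(a|z)\,\ell_t(z,a)+\frac{\eta^2}2\sum_{z,a}\pi_t(a|z)\,\ell_t(z,a)^2 .\tag{4}$$

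Condition on $\pi_t$. We have $\mathbb E[L|X,A]=H-\mathcal Q^{\pi_t}(X,A)$, and hence
$$\mathbb E[\ell_t(z,a)]=\sum_s\nu(s,z)\big(H-\mathcal Q^{\pi_t}(s,z,a)\big).$$
The first sum in (4) thus has mean $-G_\nu(\pi_t)$. Moreover, $\mathbb E[L^2|X,A]\le\mathbb E[N^2]\le2H^2$, so the second sum has mean $\mathbb E[L^2/\pi_t(A|Z)]\le2H^2|\mathcal A|$. Summing over $t$ gives
$$\frac1T\sum_{t<T}\mathbb E[G_\nu(\pi_t)]\le\frac{|\mathcal Z|\log|\mathcal A|}{\eta T}+\eta H^2|\mathcal A|=\varepsilon_{\rm npg}.$$
The claim follows from the definition of $D(\nu)$. ∎

For a function $f$ on $\mathcal Y$, write $(K^\circ f)(y)=\sum_xK(x|y)f(x,\pi^\circ)$. This is the transition operator of a path of $\pi^\circ$.

**Lemma B.2** (Pointwise performance difference). *For every $\pi\in\Pi$, the following identity holds on $\mathcal Y$:*
$$K^\circ\mathcal A^\pi=\bar J(\pi^\circ)-\bar J(\pi)+(K^\circ-{\rm Id})(\mathcal Q^\pi-\mathcal Q^{\pi^\circ}).\tag{5}$$

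*Proof.* The Bellman equation and the definition of $K$ give
$$\sum_xK(x|y)\mathcal V^\pi(x)=\mathcal Q^\pi(y)-r(y)+\bar J(\pi).$$
Therefore $K^\circ\mathcal A^\pi=(K^\circ-{\rm Id})\mathcal Q^\pi+r-\bar J(\pi)$. For $\pi=\pi^\circ$, the left side is zero because $\mathcal A^{\pi^\circ}(x,\pi^\circ)=0$. Subtracting that case gives (5). ∎

Averaging (5) under the invariant distribution $d^{\pi^\circ}$ removes its last term and recovers the lemma of Kakade and Langford (2002). Averaging it along one path almost removes that term, for all $\pi$ at once.

**Lemma B.3** (Averaging along a path). *Under Assumption 1, a path $\tau$ of length $k$ of $\pi^\circ$ satisfies*
$$\mathbb E[D(\nu_\tau)]\le\frac{4B}{\sqrt k}+4\varepsilon_{\rm app},\qquad\Pr\Big(D(\nu_\tau)\le\frac{8B}{\sqrt k}+4\varepsilon_{\rm app}\Big)\ge\frac34 .$$

*Proof.* By (2), $G_{\nu_\tau}(\pi)=\frac1k\sum_j(K^\circ\mathcal A^\pi)(Y_j)$. The function $\mathcal Q^\pi-\mathcal Q^{\pi^\circ}$ is uniformly within $2\varepsilon_{\rm app}$ of $\langle\beta^\pi-\beta^{\pi^\circ},\phi\rangle$, and $K^\circ-{\rm Id}$ at most doubles this error. Hence (5) and the Cauchy–Schwarz inequality give
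$$D(\nu_\tau)\le\frac{2B}k\|\xi\|_2+4\varepsilon_{\rm app},\qquad\xi=\sum_{j<k}(K^\circ\phi-\phi)(Y_j).$$
The vector $\xi$ does not depend on $\pi$. Regrouping its terms,
$$\xi=K^\circ\phi(Y_{k-1})-\Big[\phi(Y_0)+\sum_{j=1}^{k-1}\big(\phi(Y_j)-K^\circ\phi(Y_{j-1})\big)\Big].$$
The summands with $j\ge1$ are martingale differences. The $k$ terms in the bracket are therefore orthogonal in $L^2$, and each has second moment at most $1$. It follows that
$$\sqrt{\mathbb E\|\xi\|_2^2}\le1+\sqrt k\le2\sqrt k .$$
Jensen's inequality gives the first claim, and Markov's inequality applied to $\|\xi\|_2^2$ gives the second. ∎

**Proof of Theorem 1.** Apply Lemma B.1 conditionally on $\tau$, and then the first bound of Lemma B.3. ∎

## C. Proof of the Upper Bound on the Running Time

In this appendix, $\pi^\circ=\pi^*$. We first bound the probability that random anchors produce a good restart distribution.

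**Lemma C.1** (Anchored version). *Under Assumption 1, a path $\tau$ of length $k$ of the uniform policy satisfies $D(\nu_\tau)\le8B/\sqrt k+4\varepsilon_{\rm app}$ with probability at least $\frac34|\mathcal A|^{-k}$.*

*Proof.* The probabilities of a given path under the uniform policy and under $\pi^*$ differ only in their $k$ action factors. The former is thus at least $|\mathcal A|^{-k}$ times the latter. Sum over the paths in the event of Lemma B.3. ∎

**Lemma C.2** (Reweighted version). *Under Assumption 2, we have $D(\nu_{\hat\phi})\le12B/\sqrt k+5\sqrt C\varepsilon_{\rm app}$ with probability at least $\frac34C^{-k}$ over the anchors.*

*Proof.* Let $d^*=d^{\pi^*}$ and $\phi^*=\mathbb E_{d^*}[\phi]$. If the anchors were drawn from $d^*$, we would have $\mathbb E\|\hat\phi-\phi^*\|_2^2\le1/k$, so that
$$\|\hat\phi-\phi^*\|_2\le2/\sqrt k\tag{6}$$
would hold with probability at least $3/4$. Since $\mu\ge d^*/C$, it holds with probability at least $\frac34C^{-k}$ for anchors drawn from $\mu$. Fix anchors that satisfy (6).

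We first show that good weights exist. Let $\omega_i=d^*(Y_i')/\mu(Y_i')\le C$ and $\bar\omega=\frac1M\sum_i\omega_i$. Chebyshev's inequality gives $\Pr(\bar\omega<1/2)\le4C/M$. The vector $\frac1M\sum_i\omega_i(\phi(Y'_i)-\phi^*)$ is an average of independent centered terms and has second moment at most $C/M$. When $\bar\omega\ge1/2$, the weights $\omega_i/(M\bar\omega)$ are feasible. Otherwise the uniform weights are feasible, and their mean feature is within $2$ of $\phi^*$. Thus, minimizing over feasible weights,
$$\mathbb E\min_w\Big\|\sum_iw_i\phi(Y_i')-\phi^*\Big\|_2\le2\sqrt{\frac CM}+\frac{8C}M\le\frac1{\sqrt k}.$$

For the computed weights, the distance to $\phi^*$ exceeds this minimum by at most $2\|\hat\phi-\phi^*\|_2+1/\sqrt k\le5/\sqrt k$. Let $\rho$ be the law of $Y'_I$. Jensen's inequality and the cap on the weights give
$$\|\mathbb E_\rho[\phi]-\phi^*\|_2\le6/\sqrt k,\qquad\rho\le2C\mu.\tag{7}$$

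Now fix $\pi$ and let $f=K^\circ\mathcal A^\pi$. By construction, $G_{\nu_{\hat\phi}}(\pi)=\mathbb E_\rho[f]$. By (5) and the invariance of $d^*$, we have $\bar J(\pi^*)-\bar J(\pi)=\mathbb E_{d^*}[f]$. The definition of $K$ shows that $f$ equals $\mathcal Q^{\pi^*,\pi}-\mathcal Q^{\pi,\pi}$ plus a constant. Assumption 2 therefore gives
$$f=\text{constant}+\langle\beta,\phi\rangle+e,\qquad\|\beta\|_2\le2B,\quad\|e\|_\mu\le2\varepsilon_{\rm app}.$$
By (7) and the Cauchy–Schwarz inequality,
$$|\mathbb E_\rho[f]-\mathbb E_{d^*}[f]|\le\frac{12B}{\sqrt k}+2\big(\sqrt{2C}+\sqrt C\big)\varepsilon_{\rm app}\le\frac{12B}{\sqrt k}+5\sqrt C\varepsilon_{\rm app}.$$
This bound holds for every $\pi$. ∎

**Proof of Theorem 2.** Let $\varepsilon_0=4\varepsilon_{\rm app}$ in case (a) and $\varepsilon_0=5\sqrt C\varepsilon_{\rm app}$ in case (b). The chosen parameters give $12B/\sqrt k\le\varepsilon/8$ and $\varepsilon_{\rm npg}\le\varepsilon/8$. By Lemma C.1 or C.2, each run has $D(\nu)\le\varepsilon/8+\varepsilon_0$ with probability at least $\frac34\Lambda^{-k}$.

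Given such a $\nu$, Lemma B.1 bounds the expected suboptimality of $\hat\pi$ by $\varepsilon/4+\varepsilon_0$. Suboptimality is nonnegative, so $\hat\pi$ is $(\varepsilon/2+2\varepsilon_0)$-optimal with conditional probability at least $1/2$. The probability that no run produces such a policy is at most
$$\exp\big(-\tfrac38\Lambda^{-k}N_{\rm run}\big)\le\delta/2 .$$

The reward at a sample of $d^{\hat\pi}$ lies in $[0,1]$ and has mean $\bar J(\hat\pi)$. By Hoeffding's inequality and a union bound, all estimates are within $\varepsilon/4$ with probability at least $1-\delta/2$. The selected policy is then $(\varepsilon+2\varepsilon_0)$-optimal.

Each rollout and each sample of a visitation distribution takes $O(H)$ steps in expectation. This gives the stated times for checkpoint access and feature access.

With state access, simulate a return to anchor $Y_j$ by drawing fresh uniform paths of length $j+1$ until one ends at $Y_j$. By the Markov property, its continuation has the required law. If $\mu_j$ is the law of $Y_j$, this takes at most $k/\mu_j(Y_j)$ steps in conditional expectation. Since $\mathbb E[1/\mu_j(Y_j)]\le|\mathcal Y|$, each return costs at most $k|\mathcal S||\mathcal Z||\mathcal A|$ expected steps. ∎

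## D. Proof of the Lower Bound on the Running Time

We encode a formula in a variant of the standard clause–variable game. Variables are grouped so that about $\log_2|\mathcal A|$ of them contribute only one unit to the squared norm of the critic.

**The formula.** We may take $\delta_0$ rational. Start from a Gap-ETH instance with $n$ variables. The reduction of Garey et al. (1976) replaces each clause by ten clauses of at most two literals, using one new variable. With the best value of that variable, exactly seven of the ten are satisfied if the original clause is satisfied, and six otherwise.

The new formula has at most $(1+\Delta)n$ variables. Let ${\rm val}$ be the largest fraction of its clauses that can be satisfied. Then ${\rm val}=7/10$ in the satisfiable case, and ${\rm val}\le7/10-\delta_0/10$ in the other case.

Let $l=\lfloor\log_2|\mathcal A|\rfloor$. Add unused variables and split all variables into $q=\lceil(1+\Delta)n/l\rceil$ blocks of size $l$. A *witness* for a clause is a pair $(v,\sigma)$, where $v$ is a block and $\sigma\in\{0,1\}^l$ is an assignment of that block which makes a literal of the clause true. Each clause has at least one witness and at most $2\cdot2^{l-1}\le|\mathcal A|$. We can therefore fix a surjection from $\mathcal A$ onto the witnesses of each clause. We also fix one from $\mathcal A$ onto $\{0,1\}^l$.

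**The POMDP.** Fix a reward scale $\lambda\in(0,1]$. The agent state is the last observation. The process repeats independent rounds of two steps.

1. The state is a uniformly drawn clause, which is observed. The action selects one of its witnesses $(v,\sigma)$. The reward is zero.
2. The state is $(v,\sigma)$, and only $v$ is observed. The action selects an assignment $\sigma'\in\{0,1\}^l$. The reward is $\lambda\mathbf 1\{\sigma'=\sigma\}$.

Let $p(\pi)$ be the probability that a round is rewarded. Summing over rounds gives
$$\bar J(\pi)=\frac{\gamma\lambda}{1+\gamma}\,p(\pi).\tag{8}$$
The function $p$ is affine in each $\pi(\cdot|z)$ separately, so a deterministic policy maximizes it. The choices of such a policy at the second step form an assignment of all variables. A clause has a witness that agrees with this assignment exactly when the assignment satisfies it. Hence $\max_\pi p(\pi)={\rm val}$.

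**The critic.** Let $\pi'[\sigma|v]$ be the probability that $\pi'$ selects $\sigma$ on observing $v$. For all $\pi,\pi'$, there are constants $\kappa_1,\kappa_2\in[0,\lambda H]$, accounting for later rounds, such that
$$\mathcal Q^{\pi',\pi}=\begin{cases}\gamma\lambda\,\pi'[\sigma|v]+\kappa_1&\text{at step 1, when the action selects }(v,\sigma),\\ \lambda\mathbf 1\{\sigma'=\sigma\}+\kappa_2&\text{at step 2, when the action selects }\sigma'.\end{cases}$$
Take orthonormal vectors $e_{v,\sigma},e_0,e_1,e_2$. Set $\phi=(e_{v,\sigma}+e_1)/2$ at step 1 and $\phi=(\mathbf 1\{\sigma'=\sigma\}e_0+e_2)/2$ at step 2. Then $\|\phi\|_2\le1$ and $\mathcal Q^{\pi',\pi}=\langle\beta,\phi\rangle$, with
$$\beta=2\Big(\gamma\lambda\sum_{v,\sigma}\pi'[\sigma|v]\,e_{v,\sigma}+\lambda e_0+\kappa_1e_1+\kappa_2e_2\Big).$$
Since $\sum_\sigma\pi'[\sigma|v]^2\le1$ for every block,
$$\|\beta\|_2^2\le4\lambda^2(q+1+2H^2)\le9\lambda^2q,$$
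where the last inequality holds for all large $n$, because $\gamma$ and $|\mathcal A|$ are fixed.

Every round starts from the same distribution and contains two actions, so $d^\pi\le|\mathcal A|^2\mu$ for every $\pi$. Assumptions 1 and 2 thus hold exactly for $C=|\mathcal A|^2$ and any $B\ge3\lambda\sqrt q$. The formula for $\mathcal Q^{\pi,\pi}$ also gives $|\mathcal A^\pi|\le\lambda$, and hence $\varepsilon_{\rm grad}(\pi)\le\lambda$ for every $\pi$.

**The parameters.** Let $c'=\delta_0/60$, and impose
$$B=3\lambda\lceil\sqrt q\,\rceil,\qquad\varepsilon=c'\lambda .$$
If $B$ is fixed, these equations determine $\lambda$ and $\varepsilon$, and $\lambda\le1$ for large $n$. If $\varepsilon\le c'$ is fixed, they determine $\lambda\le1$ and $B$. In both cases (3) holds, the input length and $1/\varepsilon$ are polynomial in $n$, and
$$B^2/\varepsilon^2\le36q/c'^2 .$$

**The contradiction.** By (8) and $\gamma\ge1/2$, an $\varepsilon$-optimal policy satisfies
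$$p(\pi)\ge{\rm val}-3c'={\rm val}-\delta_0/20 .$$
Compute $p(\pi)$ for the returned policy, and accept if it exceeds $7/10-\delta_0/10$. This test never accepts in the unsatisfiable case. In the satisfiable case, it accepts whenever the policy is $\varepsilon$-optimal.

Set $c=c_0c'^2/(144(1+\Delta))$. Since $\log_2|\mathcal A|\le2l$ and $lq\le(1+\Delta)n+l$,
$$\log_2|\mathcal A|^{cB^2/\varepsilon^2}\le\frac{72c\,lq}{c'^2}\le\frac{c_0n}2+O(1).$$
Suppose that the algorithm excluded by Theorem 3 exists. Stop it at ten times its expected time bound, and repeat it a constant number of times. This decides the Gap-ETH instance with bounded error in time $2^{c_0n/2}\,{\rm poly}(n)$, a contradiction. ∎
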